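# Sparse Annotation Simulates Any Exhaustively Trained Entity Tagger at Logarithmic Cost, up to an Exact Factor for Bounded Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether sparse, positive-only entity annotation can replace exhaustive annotation. Take any finite corpus with entity ratio $\rho$, and any training procedure that tags it with mean error $\varepsilon\in[1/M,1]$ from $M$ exhaustively annotated entities. Suppose that an annotator instead marks true entities in independent sessions, with unknown probabilities lying between known multiples of the uniform probability, the two multiples differing by a factor $\kappa$. We prove that $O_\kappa\big(\eta^{-2}M\log\frac{4}{\rho\varepsilon}\big)$ marks suffice to produce a randomized tagging of the corpus with error $(R(\kappa)+\eta)\varepsilon$, where

$$R(\kappa)=\frac{1+\sqrt\kappa}{3-\sqrt\kappa}\quad(1\le\kappa\le4),\qquad R(\kappa)=\kappa-1\quad(\kappa\ge4).$$

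The result needs no hypothesis class and no assumption on how the gold tags arise. In the worst case, the factor $R(\kappa)$ cannot be lowered by any budget independent of the corpus size. For unbiased annotators, where $R=1$, the budget is optimal up to an absolute constant. When $\varepsilon$ is small enough in terms of $\eta$ and $\kappa$, the entity ratio need not be known. The learner is information-theoretic and is not computationally efficient.

## 1 Introduction

Anyone who builds a named entity recognizer must decide how to spend an annotation budget. One can label every entity in a few documents, or a few entities in each of many documents. The second choice covers more contexts. However, it gives no negative labels, it never shows a complete tag sequence, and it lets the annotator's habits decide which entities are seen.

Effland and Collins (2021) showed that taggers can be trained on such sparse data by controlling the model's expected entity ratio. They found that the two schemes take about the same time per entity, and that sparse annotation wins at some budgets and loses at others. Their theorem identifies the true tagger with infinite data, assuming deterministic tags, a well-specified model and a known ratio. It does not compare the schemes. How much can be lost by annotating sparsely?

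Bounds for a hypothesis class do not settle this question. A pretrained encoder may need far less data on a particular corpus than its capacity suggests. A training procedure may also exploit dependencies that are visible only in complete documents. We therefore compare sparse annotation with the performance that an *arbitrary procedure* actually achieves on an *arbitrary corpus*.

We assume that the text to be tagged is available, and that marks are correct, independent across sessions, and biased within known bounds. We prove four results in this setting.

1. **Sparsity costs a logarithmic factor in budget.** With an unbiased annotator, every procedure with error $\varepsilon\in[1/M,1]$ can be matched to within a factor $1+\eta$ by multiplying its budget by $O(\eta^{-2}\log\frac4{\rho\varepsilon})$ (Theorem 2).
2. **This overhead is optimal**, jointly in all of its parameters, in the worst case over corpora and procedures (Theorem 4).
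3. **Bias costs exactly $R(\kappa)$ in worst-case error.** This factor is attained with the same budget up to a constant depending on $\kappa$. On large corpora, further annotation cannot lower it (Theorems 2 and 3).
4. **Accurate taggers do not need the entity ratio.** The upper bound holds without it once $\varepsilon\le\eta/C(\kappa)$, and both lower bounds hold with it.

The main idea is to turn the training procedure into a prior. We retrain it repeatedly on its own randomly corrupted predictions, and take a stationary distribution of this Markov chain. The chain never sees an annotation. Even so, stationarity limits how much mass it can place on bad taggings relative to good ones, at every scale of error at once.

## 2 Related Works

Methods for incomplete annotation include marginal likelihood (Tsuboi et al., 2008), constrained self-training (Mayhew et al., 2019) and negative sampling (Li et al., 2021). Ning et al. (2019) compare partial and complete annotation at a fixed budget. They explain the benefit of partial annotation through the diminishing information in successive labels of one structure, and note that a gap remains between this quantity and system performance. Our results concern the error itself.

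In positive-unlabeled learning, Liu et al. (2002) analyze realizable VC classes, and du Plessis et al. (2014) treat unbiased selection with a known class prior. Coudray et al. (2023) obtain nearly minimax rates under biased selection when the propensities of labeled examples are known. Mansouri and Ben-David (2025) give nearly tight bounds for realizable VC classes under unknown bounded bias. They also show that an unknown prior forces a multiplicative loss in agnostic learning. This is compatible with our fourth result, which requires few errors relative to the number of entities. Cohen et al. (2024) learn finite classes from one random positive label per input. For a per-input loss different from ours, they place the agnostic approximation factor between $1.05$ and $5$. These guarantees are all relative to a class of bounded complexity.

The closest work in method is the reduction of Hopkins et al. (2024), which has roots in Benedek and Itai (1991). It runs a given learner on all labelings of an unlabeled sample and selects among the outputs. A direct adaptation to our problem has $\exp(\Theta(M\log(e/\rho)))$ candidates, so even a variance-sensitive union bound asks for order $\eta^{-2}M\log(e/\rho)/\varepsilon$ marks. The stationary prior replaces this $1/\varepsilon$ by a logarithm.

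Several ingredients are borrowed. Prior mass ratios and localization are standard in the analysis of posteriors (Ghosal et al., 2000; Catoni, 2007). Stationary distributions of chains of learners appear in iterated learning (Griffiths and Kalish, 2007) and in regret reductions (Blum and Mansour, 2007). We know of no earlier use of them to localize an arbitrary training procedure. Trading recall against the logarithm of the prediction rate goes back to the criterion of Lee and Liu (2003). Our second stage uses the Prod update of Cesa-Bianchi et al. (2007) with a new loss. Randomized predictions are also known to give optimal constants in other noise models (Blanc, 2026). Our budget lower bound combines Assouad's method with the coset coding of Ozarow and Wyner (1984).

## 3 Methods

We fix notation in §3.1 and construct the prior in §3.2. The two stages of the learner are given in §3.3 and §3.4, and the guarantee in §3.5. Logarithms are natural unless marked otherwise.

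### 3.1 Problem Setup and Notation

A corpus has $D$ documents. Document $x$ has a finite set $U_x$ of *candidates*, such as typed spans or pairs of a position and a non-`O` tag. Let $U$ be the disjoint union of these sets. The gold entities form an arbitrary nonempty set $Y\subseteq U$, with indicator vector $y$. The entity ratio is $\rho=|Y|/|U|$.

A *tagging* is a set $c\subseteq U$, which we identify with its indicator. A *randomized tagging* is a vector $q\in[0,1]^U$ of prediction probabilities. Its error is the expected number of false positives and false negatives per gold entity:

$$\operatorname{err}(q)=\frac{\|q-y\|_1}{|Y|}.$$

The micro-averaged F1 score of a tagging satisfies $1-F_1(c)=\operatorname{err}(c)/(1+|c|/|Y|)$. Thus, for accurate taggings, the error is $2(1-F_1)$ to first order.

The setting is transductive: learners see all of the text and are evaluated on the whole corpus. Our upper bound does not depend on $D$.

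#### 3.1.1 Exhaustive Annotations

A *trainer* $A$ receives $m$ documents, each with a subset of its candidates, and returns a tagging of the corpus. It may be randomized and may use any outside resource. On input that it regards as ill-formed, it may return $\emptyset$.

Under exhaustive annotation, the $m$ documents are drawn uniformly, with or without replacement, and document $x$ comes with $Y\cap U_x$. We write $\nu$ for the law of the resulting output. The budget is the expected number of annotated entities,

$$M=m|Y|/D.$$

#### 3.1.2 Sparse Annotations

Under sparse annotation there are $N$ *sessions*, in each of which the annotator marks some entities. We keep one mark per session, chosen uniformly, and write $\mu$ for its law. If every session has a single mark, the budget is $N$.

### 3.2 The Self-Training Prior

For a tagging $c$, let $K_c$ be the law of the tagging produced as follows.

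1. With probability $1/2$, replace $c$ by $\emptyset$.
2. Draw an integer $j\ge1$ with probability $2^{-j}$.
3. Draw $m$ documents as in §3.1.1 and label them according to $c$.
4. Flip the label of each candidate in each drawn document independently with probability $2^{-j}$.
5. Run $A$ on the result.

This defines a Markov chain on the finite set of taggings. Fix any stationary distribution,

$$\pi=\sum_c\pi(c)K_c .$$

To see why $\pi$ is useful, suppose that $c$ has error $r$. The flips then need to repair about $rM$ labels to reproduce the gold annotation, and if they do, $A$ returns a good tagging. Mass at error $r$ therefore flows to good taggings at a rate exponentially small only in $rM$, up to a logarithm. Each sparse mark supplies evidence of order $r$ against such a tagging. The two factors of $r$ cancel, so about $M$ marks suffice at every scale.

### 3.3 A Pilot Tagging without the Entity Ratio

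Let $n=\lfloor N/2\rfloor$ and $\theta=1/(64\kappa^3)$, where $\kappa$ is the bias bound in Assumption 1 below. Let $X(c)$ count the marks, among the first $n$, that lie outside $c$. Define

$$W(c)=\mathbb 1\{X(c)\le n/2\}\;2^{-X(c)}\;|c|^{-\theta n},\qquad W(\emptyset)=0. \tag{1}$$

We draw a pilot tagging $\hat c$ with probability proportional to $\pi(c)W(c)$. If all these weights vanish, we set $\hat c=\emptyset$.

Like the objective of Effland and Collins, $-\log W$ combines a penalty for missed annotations with a penalty on the predicted entity ratio. Here the second penalty is logarithmic, so any target ratio would cancel in the normalization.

### 3.4 Aggregation under Bias

The second stage takes parameters $\alpha>0$, $\bar\kappa\ge1$ and $\gamma\in(0,1]$. It is designed for the case where $\alpha\le\mu(i)\le\bar\kappa\alpha$ on $Y$. Put $R=R(\bar\kappa)$, with $R(\cdot)$ as in the abstract, and $\lambda=\gamma/(96\bar\kappa R^2)$. For $s\in[0,1]$ define

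$$Q(s)=\min\{1,Rs\},\qquad g(s)=\frac{Q(s)}s,\qquad h(s)=\frac{1-Q(s)}{1-s},$$

with $g(0)=R$ and $h(1)=0$. Then $0\le g\le R$ and $0\le h\le1$. Set

$$\phi=g+\gamma,\qquad \psi=g+h+2\gamma .$$

Let $T(c)=c$ if $\alpha|c|\le2$, and $T(c)=\emptyset$ otherwise. Let $P_1$ be the law of $T(c)$ for $c\sim K_{\hat c}$.

In round $t=1,\dots,n$, let $s=\mathbb E_{c\sim P_t}[c]$ be the vector of marginals, and let $q_t=(Q(s_i))_{i\in U}$. On receiving a fresh mark $I$, set

$$\ell_t(c)=\alpha\sum_{i\in U}(c_i-s_i)\phi(s_i)-(c_I-s_I)\psi(s_I),\qquad P_{t+1}(c)=P_t(c)\big(1-\lambda\ell_t(c)\big). \tag{2}$$

The output is $\bar q=\frac1n\sum_tq_t$. Inflating the marginals by $R$ protects the entities that the annotator tends to skip.

### 3.5 Combined Learner and Guarantee

**Assumption 1.** *The trainer and the annotator satisfy the following.*

*(a) Exhaustive performance: $\mathbb E_{c\sim\nu}\operatorname{err}(c)\le\varepsilon$, where $1/M\le\varepsilon\le1$.*

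*(b) No false positives: the sessions are independent, identically distributed, nonempty subsets of $Y$.*

*(c) Bounded bias: $a\le|Y|\,\mu(i)\le\kappa a$ for every $i\in Y$, where $a$ and $\kappa$ are known.*

Averaging (c) over $Y$ gives $1/\kappa\le a\le1$. Within these bounds, $\mu$ may depend arbitrarily on the text and on $Y$.

Given a tolerance $\eta\in(0,1]$, the learner sets $\gamma=\eta/(20\kappa)$ and runs the two stages with

$$(\alpha,\bar\kappa)=\begin{cases}\big(a/|Y|,\ \kappa\big)&\text{if $\rho$, and hence $|Y|$, is known,}\\[4pt] \Big(a(1-\gamma)/|\hat c|,\ \ \kappa\frac{1+\gamma}{1-\gamma}\Big)&\text{otherwise.}\end{cases} \tag{3}$$

In the second case it returns $\emptyset$ if $\hat c=\emptyset$. The learner is never told $\varepsilon$.

**Theorem 2.** *There is a constant $C(\kappa)=O(\kappa^9)$ with the following property. Take any corpus, gold set, trainer and annotator satisfying Assumption 1. Let $\eta,\delta\in(0,1]$ and*

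$$N\ \ge\ \frac{C(\kappa)}{\eta^2}\left(M\log\frac4{\rho\varepsilon}+\frac1\varepsilon\log\frac2\delta\right).$$

*Suppose that $\rho$ is known or that $\varepsilon\le\eta/C(\kappa)$. Then, with probability at least $1-\delta$,*

$$\operatorname{err}(\bar q)\le\big(R(\kappa)+\eta\big)\,\varepsilon .$$

Appendix A contains the proof. For constant $\delta$ the first term of the budget dominates, because $1/\varepsilon\le M$. Some values of the factor are $R(1)=1$, $R(2)\approx1.52$ and $R(4)=3$.

The theorem holds corpus by corpus, so whatever makes $A$ effective on a particular corpus is inherited by the sparse learner. The error $\varepsilon$ may include estimation error, misspecification and inconsistent gold labels. When $\kappa=1$ and $\rho$ is known, $Q$ is the identity, and $\bar q$ is a mixture of outputs of $A$ and the empty tagging. In other cases $\bar q$ need not respect constraints such as non-overlap of spans.

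## 4 Optimality

In this section the learner is arbitrary. It knows the corpus, the trainer and all numerical parameters, including $\rho$ and $\varepsilon$. We say that it *fails at level $v$* if there are a gold set and an annotator, satisfying Assumption 1 with the stated parameters, on which its error exceeds $v$ with probability at least $1/4$.

### 4.1 The Cost of Bias

**Theorem 3.** *Fix $\kappa>1$, $a\in(1/\kappa,1)$, $R'<R(\kappa)$ and $\varepsilon_0\in(0,1]$. There are $M$, $\rho$ and $\varepsilon\le\varepsilon_0$ with the following property. For every $N$ there are a corpus and a trainer for which every learner using $N$ single-mark sessions fails at level $R'\varepsilon$.*

The proof is in Appendix B. The exhaustive budget $M$ stays fixed while $N$ grows. The obstacle is that a context with many rarely marked entities looks the same as a context with few frequently marked entities. The global ratio does not say which is which.

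### 4.2 The Cost of Sparsity

**Theorem 4.** *There is an absolute constant $c_*>0$ with the following property. Fix an integer $b\ge1$ and positive rationals $\rho,\varepsilon\le1/4$ and $\eta\le1/16$. Let each session mark $b$ distinct, uniformly chosen entities in a uniformly chosen document. For arbitrarily large $M$, there are a corpus and a trainer for which, with $a=\kappa=1$, every learner using*

$$N\le \frac{c_*}{\eta^2}\,M\log\frac4{\rho\varepsilon}$$

*sessions fails at level $(1+\eta)\varepsilon$.*

The proof is in Appendix C. The bound on the number of sessions does not decrease with $b$. Keeping only one mark per session therefore loses at most a constant factor in the worst case.

## 5 Sparse vs. Exhaustive Annotation

For unbiased single-mark sessions and constant confidence, Theorems 2 and 4 give the worst-case exchange rate between the two schemes:

$$\frac NM=\Theta\Big(\eta^{-2}\log\frac1{\rho\varepsilon}\Big).$$

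It does not depend on document length, corpus size or model capacity.

There is no such bound in the other direction, as a version of the fully dependent example of Ning et al. (2019) shows. Give each of $D$ documents two blocks of $k$ candidates, and let an independent fair coin decide which block consists of entities. A trainer that sees at most half of the documents has mean error at least $1/2$, averaged over the coins. This covers every budget up to $kD/2$. In contrast, after $\lceil D\log(1/\varepsilon)\rceil$ uniform marks, predicting the blocks that contain a mark has mean error at most $\varepsilon$.

So, at a fixed tolerance and without bias, sparse annotation can save a factor proportional to the number of entities per document, and it can lose only a logarithmic factor. Bias is different, because its cost can persist at any budget. This suggests that sparse annotation guidelines should spread marks over many documents and make the choice of entity as close to uniform as possible.

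## 6 Conclusions

We have shown that, under Assumption 1, sparse annotation can simulate any exhaustively trained tagger on any corpus. We determined the exact worst-case error factor for bounded bias, and the optimal budget for unbiased annotators. The entity ratio can be dropped when the tagger is accurate.

The result has limits. The learner manipulates distributions over all taggings, so it establishes what the annotations make possible and is not a practical training method. We have not optimized the dependence of the budget on $\kappa$. Finally, Assumption 1 excludes false marks and entities that are never marked, both of which occur in the non-native speaker scenario of Mayhew et al. (2019). An annotator who concentrates on the tops of long documents may also have a very large $\kappa$.

## A Appendix: Proof of Theorem 2

Throughout this appendix, Assumption 1 holds and

$$L=\log\frac4{\rho\varepsilon}>1,\qquad d(c)=\min\{\operatorname{err}(c),1\},\qquad C_1=\frac{48\kappa}\theta=O(\kappa^4).$$

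On $[1,4]$ the derivative of $R$ is $2/\big(\sqrt\kappa(3-\sqrt\kappa)^2\big)\in[\frac12,1]$. Hence $R$ is increasing and 1-Lipschitz on $[1,\infty)$. Since $R(1)=1$ and $R(4)=3$, it follows that $\kappa-1\le R(\kappa)\le\kappa$.

*Proof of Theorem 2.* We use Lemmas 5, 7 and 9 below, taking $C(\kappa)$ to be a sufficiently large multiple of $\kappa^9$.

(i) By Lemma 7, $d(\hat c)\le C_1\varepsilon$ with probability at least $1-\delta/2$. Condition on such a $\hat c$. The marks of the second stage remain independent with law $\mu$.

(ii) We check that $\alpha\le\mu(i)\le\bar\kappa\alpha$ on $Y$. This is immediate if $\rho$ is known. Otherwise $C_1\varepsilon\le\gamma<1$, so $\operatorname{err}(\hat c)\le\gamma$ and

$$(1-\gamma)|Y|\le|\hat c|\le(1+\gamma)|Y|.$$

The claim then follows from (3). In both cases $\bar\kappa\le\kappa(1+3\gamma)\le2\kappa$, and so

$$R(\bar\kappa)+3\bar\kappa\gamma\le R(\kappa)+9\kappa\gamma\le R(\kappa)+\eta/2 .$$

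(iii) Since $\alpha|Y|\le1$, any tagging changed by $T$ has $|c|>2|Y|$. Its error therefore exceeds $1=\operatorname{err}(\emptyset)$. Hence the image $\nu'$ of $\nu$ under $T$ has mean error at most $\varepsilon$. By data processing and Lemma 5,

$$\mathrm{KL}(\nu'\|P_1)\le\mathrm{KL}(\nu\|K_{\hat c})\le(C_1+3)\,\varepsilon ML .$$

(iv) By Lemma 9, with probability at least $1-\delta/2$,

$$\operatorname{err}(\bar q)\le\Big(R(\kappa)+\frac\eta2\Big)\varepsilon+\frac{96(2\kappa)^4}{\gamma n}\Big((C_1+3)\varepsilon ML+\log\frac2\delta\Big).$$

As $\gamma=\eta/(20\kappa)$, the bound on $N$ makes the last term at most $\eta\varepsilon/2$. ∎

### A.1 The Prior

**Lemma 5.** *For every tagging $c$, we have $\mathrm{KL}(\nu\|K_c)\le ML\,(d(c)+3\varepsilon)$.*

*Proof.* Choose $c'\in\{c,\emptyset\}$ with $\operatorname{err}(c')=d(c)$. Choose $j\ge1$ such that $\zeta=2^{-j}$ lies in $(\rho\varepsilon/4,\rho\varepsilon/2]$.

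Suppose that the drawn documents contain $V$ candidates, of which $\Delta$ are mislabeled by $c'$, both counted with multiplicity. Each draw is uniform, so

$$\mathbb EV=M/\rho,\qquad\mathbb E\Delta=Md(c).$$

Given the documents, the chain presents $A$ with exactly the gold labels with probability at least

$$\tfrac12\,\zeta\cdot\zeta^{\Delta}(1-\zeta)^{V}.$$

We have $\log(1/\zeta)\le L$ and $-\log(1-\zeta)\le2\zeta\le\rho\varepsilon$. The negative logarithm of this probability is thus at most $\log2+L+L\Delta+\rho\varepsilon V$.

The documents have the same law in the chain as under exhaustive annotation, and the gold labels are determined by the documents. The divergence between the two laws of the *input* to $A$ is therefore at most

$$\log2+L+MLd(c)+\varepsilon M\le ML\,(d(c)+3\varepsilon),$$

where we used $\varepsilon M\ge1$ and $L\ge1$. Applying $A$ cannot increase the divergence. ∎

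**Lemma 6.** *Let $G=\{c:\operatorname{err}(c)\le2\varepsilon\}$. Then*

$$\sum_c\pi(c)\,e^{-2MLd(c)}\le4e^{6\varepsilon ML}\,\pi(G).$$

*In particular, $\pi(G)>0$.*

*Proof.* Markov's inequality gives $\nu(G)\ge1/2$. Data processing for the indicator of $G$ gives

$$\mathrm{KL}(\nu\|K_c)\ge\tfrac12\log\frac1{K_c(G)}-\log2 .$$

By Lemma 5, $K_c(G)\ge\frac14e^{-2MLd(c)-6\varepsilon ML}$. Substitute this into the stationarity equation $\pi(G)=\sum_c\pi(c)K_c(G)$. ∎

### A.2 The Pilot

**Lemma 7.** *If $\theta n\ge8ML$, then $\Pr[d(\hat c)>C_1\varepsilon]\le9e^{-\varepsilon n/2}$.*

*Proof.* Since $d\le1$, we may assume $C_1\varepsilon<1$, which implies $\varepsilon\le1/(16\kappa)$. In (1), replace $|c|$ by $\sigma=|c|/|Y|$. This does not change the law of $\hat c$.

*Step 1: the expected weight.* We show that

$$\mathbb E\,W(c)\le e^{-\theta nd(c)/2}. \tag{4}$$

This is trivial for $c=\emptyset$. Otherwise let $u=|Y\setminus c|/|Y|$ and $p=\mu(Y\setminus c)$. Then

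$$\operatorname{err}(c)=2u+\sigma-1,\qquad1-\sigma\le u,\qquad u/\kappa\le p\le\kappa u,\qquad1-p\le\kappa\sigma .$$

Since $\mathbb E\,2^{-X(c)}=(1-p/2)^n$, we have $\mathbb EW(c)\le e^{-nB}$, where

$$B=\frac u{2\kappa}+\theta\log\sigma .$$

Put $\sigma_0=1/(16\kappa^2)$ and consider three cases.

- If $\sigma\ge1$, then $\log\sigma\ge\frac12\min\{\sigma-1,1\}$. Hence $B\ge\frac\theta2\big(2u+\min\{\sigma-1,1\}\big)\ge\theta d(c)/2$.
- If $\sigma_0\le\sigma<1$, then $-\theta\log\sigma\le\theta u/\sigma_0=u/(4\kappa)$. Hence $B\ge u/(4\kappa)\ge\theta d(c)/2$, because $\operatorname{err}(c)\le2u$.
- If $\sigma<\sigma_0$, we use the cutoff in (1). By a union bound, at least half of the marks fall in $c$ with probability at most $2^n(\kappa\sigma)^{n/2}$. Since $\theta\le1/8$,
$$\mathbb EW(c)\le\big(2\sqrt\kappa\,\sigma^{1/4}\cdot\sigma^{1/8}\big)^n\le2^{-n/2}\le e^{-\theta n/2}.$$

This proves (4).

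*Step 2: the weight of bad taggings.* Let $Z_{\rm bad}$ be the sum of $\pi(c)W(c)$ over all $c$ with $d(c)>C_1\varepsilon$. Split the exponent in (4) into two equal parts. Using $\theta n/4\ge2ML$, Lemma 6 and $6ML\le n$, we obtain

$$\mathbb EZ_{\rm bad}\le e^{-12\kappa\varepsilon n}\sum_c\pi(c)e^{-2MLd(c)}\le4e^{-11\kappa\varepsilon n}\,\pi(G). \tag{5}$$

*Step 3: the total weight.* Let $\pi_G$ be $\pi$ conditioned on $G$. Every $c\in G$ has $p\le2\kappa\varepsilon$ and $\sigma\le1+2\varepsilon$. The quantity $\mathbb E_{c\sim\pi_G}X(c)$ is a sum of $n$ independent $[0,1]$-valued variables, each with mean at most $2\kappa\varepsilon$. By the Chernoff bound, it is at most $4\kappa\varepsilon n$ except with probability $e^{-2\kappa\varepsilon n/3}$.

When this bound holds, at least half of the mass of $\pi_G$ has $X(c)\le8\kappa\varepsilon n\le n/2$. These taggings have $W(c)\ge e^{-10\kappa\varepsilon n}$, so

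$$\sum_c\pi(c)W(c)\ge\tfrac12e^{-10\kappa\varepsilon n}\,\pi(G). \tag{6}$$

The factor $\pi(G)$ cancels between (5) and (6), and we conclude that

$$\Pr[d(\hat c)>C_1\varepsilon]\le e^{-2\kappa\varepsilon n/3}+8e^{-\kappa\varepsilon n}\le9e^{-\varepsilon n/2}.\qquad∎$$

### A.3 The Aggregation Stage

In this subsection we write $\kappa$ for $\bar\kappa$, and $R=R(\kappa)$. The first lemma concerns a single candidate.

**Lemma 8.** *Let $c,y\in\{0,1\}$ and $s\in[0,1]$. Let $f=0$ if $y=0$, and let $f\in[1,\kappa]$ if $y=1$. Then*

$$(c-s)\big(\phi(s)-f\psi(s)\big)\le(R+2\kappa\gamma)|c-y|-|Q(s)-y|-\gamma|s-y| .$$

*Proof.* We omit the argument $s$. It suffices to prove

$$|Q-y|+(c-s)\big(g-f(g+h)\big)\le R\,|c-y|, \tag{7}$$

$$|s-y|+(c-s)(1-2f)\le2\kappa\,|c-y|, \tag{8}$$

and to add $\gamma$ times (8) to (7). We use the identities $sg=Q$ and $(1-s)h=1-Q$.

If $y=0$, the two left sides are $cg$ and $c$, so both inequalities hold.

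If $y=c=1$, then $f\ge1$. The left side of (7) is at most $1-Q-(1-s)h=0$. That of (8) is $2(1-s)(1-f)\le0$.

Now let $y=1$ and $c=0$. The left side of (8) is $1+2s(f-1)\le2\kappa$. The left side of (7) is at most

$$E=1+(\kappa-2)Q+\kappa sh .$$

If $Q=1$, then $h=0$ and $E=\kappa-1\le R$. Otherwise $Q=Rs<1$, and expanding gives

$$(1-s)(R-E)=2(\kappa-1)Rs^2-(\kappa-1)(R+1)s+(R-1). \tag{9}$$

For $\kappa=1$ this vanishes. For $1<\kappa\le4$, the definition of $R$ gives

$$(\kappa-1)(R+1)^2=\frac{16(\kappa-1)}{(3-\sqrt\kappa)^2}=8R(R-1).$$

The quadratic (9) then has zero discriminant and a positive leading coefficient, so it is nonnegative. For $\kappa\ge4$ we have $R=\kappa-1\ge3$, and (9) equals $(1-Rs)(R-1-2Rs)\ge0$. In every case $E\le R$. ∎

**Lemma 9.** *Suppose that $\alpha\le\mu(i)\le\kappa\alpha$ on $Y$, and that $P_1$ is supported on $\{c:\alpha|c|\le2\}$. Let $\nu'$ be a fixed distribution on taggings with mean error at most $\varepsilon$ and $\mathrm{KL}(\nu'\|P_1)<\infty$. Then the update (2) is well defined, and with probability at least $1-\delta$,*

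$$\operatorname{err}(\bar q)\le(R+3\kappa\gamma)\varepsilon+\frac{96\kappa^4}{\gamma n}\Big(\mathrm{KL}(\nu'\|P_1)+\log\frac1\delta\Big).$$

*Proof.* We have $0\le\phi\le2R$ and $0\le\psi\le4R$. Suppose inductively that $P_t$ is a distribution with the same support as $P_1$. For $c$ in this support, both $\alpha\|c\|_1$ and $\alpha\|s\|_1$ are at most $2$. Thus $|\ell_t(c)|\le8R$ and $|\lambda\ell_t(c)|\le1/2$. Also $\mathbb E_{c\sim P_t}\ell_t(c)=0$ for every value of the mark. Hence $P_{t+1}$ is a distribution with the same support.

Write $\mathbb E_t$ for expectation over the mark of round $t$, given the past. Apply Lemma 8 to each candidate with $f=\mu(i)/\alpha$, and sum:

$$\mathbb E_t\ell_t(c)\le\alpha\Big[(R+2\kappa\gamma)\|c-y\|_1-\|q_t-y\|_1-\gamma\|s-y\|_1\Big].$$

Next, $\mathbb E_t|\ell_t(c)|\le6\kappa R\,\alpha\|c-s\|_1$. Together with $|\ell_t|\le8R$ and the choice of $\lambda$, this gives

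$$2\lambda\,\mathbb E_t\ell_t(c)^2\le\gamma\alpha\|c-s\|_1\le\gamma\alpha\big(\|c-y\|_1+\|s-y\|_1\big).$$

Adding the last two displays cancels the terms in $\|s-y\|_1$:

$$\mathbb E_t\big[\ell_t(c)+2\lambda\ell_t(c)^2\big]\le\alpha|Y|\Big[(R+3\kappa\gamma)\operatorname{err}(c)-\operatorname{err}(q_t)\Big]. \tag{10}$$

Define

$$\xi_t=\mathbb E_{c\sim\nu'}\log\big(1-\lambda\ell_t(c)\big),\qquad r_t=\lambda\alpha|Y|\big(\operatorname{err}(q_t)-(R+3\kappa\gamma)\varepsilon\big).$$

Note that $r_t$ is determined before the mark of round $t$. For $|z|\le1/2$ we have $(1-z)^{-1}\le1+z+2z^2$. By Jensen's inequality and (10),

$$\mathbb E_te^{-\xi_t}\le\mathbb E_{c\sim\nu'}\,\mathbb E_t\big(1-\lambda\ell_t(c)\big)^{-1}\le1-r_t\le e^{-r_t}.$$

Therefore $\mathbb E\exp\sum_t(r_t-\xi_t)\le1$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_tr_t\le\sum_t\xi_t+\log\frac1\delta .$$

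The sum on the right telescopes:

$$\sum_t\xi_t=\mathrm{KL}(\nu'\|P_1)-\mathrm{KL}(\nu'\|P_{n+1})\le\mathrm{KL}(\nu'\|P_1).$$

Finally, $\alpha|Y|\ge1/\kappa$ and $R\le\kappa$, so $\lambda\alpha|Y|\ge\gamma/(96\kappa^4)$. Divide by $n\lambda\alpha|Y|$ and use the convexity of $\operatorname{err}$. ∎

## B Appendix: Proof of Theorem 3

*Parameters.* For $0<p_0<\frac12<p_1\le1$, define $\tau$ and $\chi$ by

$$\tau p_1+(1-\tau)p_0=\tfrac12,\qquad\chi=\tau(1-p_1)+(1-\tau)p_0 .$$

If $\kappa\le4$, take $p_1=\sqrt\kappa/2$ and $p_0=1/(2\sqrt\kappa)$. Then

$$\tau=\frac1{1+\sqrt\kappa},\qquad\chi=\frac{3-\sqrt\kappa}{2(1+\sqrt\kappa)}.$$

If $\kappa\ge4$, take $p_1=1$ and $p_0=1/\kappa$. Then $\chi=1/(2(\kappa-1))$.

In both cases $p_1/p_0=\kappa$ and $1/(2\chi)=R(\kappa)$. By moving $p_0$ and $p_1$ slightly toward $\frac12$, we can make them rational while keeping $p_1/p_0\le\kappa$ and

$$\tfrac12-2\xi>R'\chi\quad\text{for some }\xi>0.$$

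Choose an integer $J\ge2/\xi^2$ with $\tau J$ integral. Choose an integer $v\ge1$ with $p_0v$ and $p_1v$ integral.

*Corpus.* Each document has $F$ fixed candidates, which are always entities, and $J$ cells of $v$ candidates each. Draw a uniformly random set $H\subseteq\{1,\dots,J\}$ of size $\tau J$, shared by all documents. Put $p(j)=p_1$ for $j\in H$, and $p(j)=p_0$ otherwise. Independently in each document and each cell $j$, make a uniformly random set of $p(j)v$ candidates the entities. Every document has $k=F+Jv/2$ entities, so $\rho$ is not random and does not depend on $D$.

*Trainer.* Take $m=1$, so that $M=k$. One exhaustive document reveals $H$. The trainer predicts the fixed candidates and all candidates in the cells of $H$. It makes exactly $\chi Jv\ge1$ mistakes per document, so its error is

$$\varepsilon=\chi Jv/k\ge1/M .$$

*Annotator.* Give weight $a$ to the entities in cells of $H$, and weight $ap_1/p_0$ to the entities in other cells. Give the fixed entities the common weight that makes the average weight equal to $1$. Let $\mu(i)$ be the weight of $i$ divided by $|Y|$.

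As $F\to\infty$, the common weight tends to $1\in(a,\kappa a)$, and $\varepsilon\to0$. Fix $F$ large enough that Assumption 1 holds and $\varepsilon\le\varepsilon_0$. None of these choices depends on $N$.

*The marks carry no information about $H$.* All documents have total weight $k$, so each session visits a uniform document, independently of $Y$. Fix $N$ and let $D\to\infty$. The visited documents are distinct with probability $1-o(1)$, and we condition on this event.

Given $H$ and the visited documents, the marks are independent. In a visited document, each candidate in each cell is marked with probability $ap_1/k$, whether or not the cell is in $H$. The probabilities of the fixed candidates also do not depend on $H$. Hence the marks and the learner's output $q$ are jointly independent of $H$.

*The error.* Let $q^{(j)}$ be the average of $q$ over cell $j$ in the unvisited documents. Given $H$, the marks and $q$, those documents are independent and retain their original law. Their expected number of mistakes per cell candidate is

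$$V=\frac12+\frac1J\sum_jq^{(j)}\big(1-2p(j)\big).$$

Over the choice of $H$, the variables $1-2p(j)$ have mean zero, absolute value at most $1$, and negative pairwise covariances. Since $q^{(j)}\in[0,1]$, the conditional variance of $V$ given the marks and $q$ is at most $1/J$. By Chebyshev's inequality, $V\ge\frac12-\xi$ with probability at least $1/2$.

The realized mistake rate is an average of $D-N$ conditionally independent bounded terms. It is therefore $V+o(1)$ in probability, uniformly over learners. For large $D$, with probability at least $1/4$,

$$\operatorname{err}(q)\ge\big(\tfrac12-2\xi\big)\frac{Jv}k>R'\varepsilon .$$

This probability is an average over $Y$, so the same bound holds for some fixed $Y$. ∎

## C Appendix: Proof of Theorem 4

We hide a long secret in every document, in such a way that the full annotation reveals it and $b$ marks do not. A sparse learner must then estimate the secret from weak statistical evidence.

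*Parameters.* Put

$$\gamma=4\eta\le\tfrac14,\qquad\varepsilon_1=\frac\varepsilon{1-3\eta},\qquad\omega=\frac{\varepsilon_1}{2-\varepsilon_1}\le\varepsilon_1,\qquad r=\Big\lfloor\log_2\frac1{\rho\varepsilon_1}\Big\rfloor .$$

Since $\rho\varepsilon\le1/16$ and $\varepsilon_1\le2\varepsilon$, we have $r\ge\frac13\log\frac4{\rho\varepsilon}$. Take a large integer $k$ such that $k/\rho$ is an integer and $t=\varepsilon_1k/2$ is an even integer. Let $J=tr/2$. The secret is a uniformly random $\beta\in\{0,1\}^J$.

*The code.* For large $t$ we have $\sum_{j<b}\binom tj<2^{t/2}$. We can then greedily choose $t$ vectors in $\mathbb F_2^{t/2}$ such that any $b$ of them are linearly independent. Regarded as coordinate functionals, they define a subspace $\mathcal C\subseteq\mathbb F_2^t$ of dimension at most $t/2$. Any $b$ coordinates of a uniform element of $\mathcal C$ are independent and uniform.

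Fix a subspace $\mathcal C'$ of dimension $t/2$ with $\mathcal C\cap\mathcal C'=\{0\}$, and identify $\beta$ with a list of $r$ vectors in $\mathcal C'$. For each document, add an independent uniform element of $\mathcal C$ to each of these vectors. The results are the columns of a $t\times r$ binary matrix. The whole matrix determines $\beta$. Any $b$ of its rows are jointly uniform, whatever the value of $\beta$.

*Corpus.* Each document $x$ has $k$ entities among $k/\rho$ candidates, arranged in three parts.

- There are $t$ code groups of $2^r$ candidates. Each group contains one entity, whose position is given by the corresponding row of the matrix.
- There are two blocks of $k-t$ candidates, numbered $0$ and $1$. Block $z_x$ consists of entities, and the other block contains none.
- The remaining candidates are never entities.

These parts fit, because $t2^r\le k/(2\rho)$ and $2k\le k/(2\rho)$.

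A fraction $\omega$ of the documents is divided equally among $J$ publicly known types. In a document of type $j$, we set $z_x=\beta_j$ with probability $\frac12+\gamma$, and $z_x=1-\beta_j$ otherwise. These choices are independent of each other and of the code. All other documents have $z_x=0$.

All documents have $k$ entities, so $\mu$ is uniform. Below, $D\to\infty$ along suitable multiples, with all other parameters fixed. The $o(1)$ terms are uniform over learners.

*Trainer.* Take $m=1$, so that $M=k\ge1/\varepsilon$ for large $k$. The trainer decodes $\beta$. It predicts block $\beta_j$ in documents of type $j$, block $0$ in the other documents, and nothing else. Since $t/k=\omega(k-t)/k=\varepsilon_1/2$, its error converges in probability to

$$\frac{\varepsilon_1}2+\varepsilon_1\Big(\frac12-\gamma\Big)=\varepsilon_1(1-4\eta)<\varepsilon .$$

*Error of a sparse learner.* Let $q$ be the learner's output. Let $q_j^z$ be its average on block $z$ of the unvisited documents of type $j$, and define

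$$\Gamma=\frac1J\sum_{j=1}^J(2\beta_j-1)\big(q_j^1-q_j^0\big)\in[-1,1].$$

Condition on $\beta$, the sessions and $q$. The unvisited documents are then independent and retain their original law given $\beta$.

In these documents each code candidate is an entity with probability $2^{-r}\le\frac12$. Every code group therefore contributes at least one expected mistake. The two blocks in a document of type $j$ contribute, on average over such documents,

$$(k-t)\Big[1-2\gamma(2\beta_j-1)(q_j^1-q_j^0)\Big]$$

expected mistakes. By concentration over the unvisited documents, with probability $1-o(1)$,

$$\operatorname{err}(q)\ge\varepsilon_1(1-\gamma\Gamma)-o(1). \tag{11}$$

*Information in the sessions.* With probability $1-o(1)$, no document is visited twice. Given $\beta$, the law of the sessions is thus within $o(1)$ in total variation of $N$ independent sessions, each with freshly generated labels.

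Such a session involves at most $b$ code groups, selected independently of the matrix, and their rows are uniform. It therefore depends on $\beta$ only through $z_x$. If two secrets differ only in bit $j$, the divergence between their laws for one session is at most

$$\frac\omega J\cdot2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le\frac{16\gamma^2\omega}J\le\frac{64\gamma^2}{kr}.$$

By Pinsker's inequality, the total variation distance between their laws for all $N$ sessions is at most

$$\sqrt{\frac{512N\eta^2}{Mr}}+o(1).$$

This is at most $1/20$ if $c_*$ is a sufficiently small absolute constant and $D$ is large.

Each difference $q_j^1-q_j^0$ lies in $[-1,1]$ and is a function of the sessions and the learner's randomness. Pairing secrets that differ in bit $j$ therefore gives $\mathbb E\Gamma\le1/20$. Markov's inequality applied to $1+\Gamma$ yields

$$\Pr[\Gamma\le\tfrac12]\ge0.3 .$$

*Conclusion.* When $\Gamma\le\frac12$, the right side of (11) is at least $\varepsilon_1(1-2\eta)-o(1)$. Moreover,

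$$\varepsilon_1(1-2\eta)=\frac{1-2\eta}{1-3\eta}\,\varepsilon>(1+\eta)\varepsilon .$$

For large $D$, it follows that with probability greater than $1/4$ the trainer has error at most $\varepsilon$ while the sparse learner has error greater than $(1+\eta)\varepsilon$. The trainer's error depends only on $Y$. Hence some fixed $Y$ satisfies Assumption 1 and makes the learner fail with probability at least $1/4$. ∎
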